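\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\prob}[1]{\Pr\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{When Steady (and Nearly Steady) Continuous Monitoring\\ is Possible for Tests of Unbounded Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An AB test of unbounded length can be monitored by requiring repeated significance: it stops once a fraction $u$ of its interim analyses have met their $p$-value requirements $\delta_1, \delta_2, \ldots$. Requirements that tighten slowly help to find small effects, but requirements that tighten too slowly make a false positive certain. Bax and Shtoff showed that one upper bound on Type I error diverges if the requirement is constant. This paper locates the true dividing lines. For nonincreasing requirements and arbitrarily dependent $p$-values, error can be controlled if and only if $\sum_t \delta_t/t$ converges. For running averages examined at evenly spaced sample sizes, it can be controlled if and only if $\sum_t (\delta_t/t)(1-u)^{z_t^2/8+\kappa z_t^{2/3}}$ converges, where $z_t$ is the required $Z$ score and $\kappa \approx 0.736$ comes from the first zero of the Airy function. This is an exact integral test for Strassen's law of occupation times. We also find, for every schedule of analyses, the critical fraction above which a constant requirement works. Steady monitoring turns out to be possible, and the slowest growth of sample size that permits it is $t^{\Theta(\ln\ln t)}$.
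\end{abstract}

\section{Introduction}
Checking a growing sample again and again at a fixed significance level inflates Type I error \cite{armitage69}. \textit{Group sequential methods} correct for this when the test has a planned end \cite{pocock77,lan83}, and \textit{always-valid methods} do so when it does not \cite{robbins70,howard21,waudbysmith24}. If a single significant $Z$ score ends the test, then the Kolmogorov--Erd\H{o}s--Feller integral test \cite{erdos42,feller46} says exactly how fast the requirements must tighten. (See \cite{balsubramani26} for a recent account in terms of sequential detection.)

An alternative is to require \textit{repeated significance} \cite{bax_sarkar_shtoff}, which for a fixed number of analyses corresponds to R\"uger's rule for combining $p$-values \cite{ruger78}. Bax and Shtoff \cite{bax_shtoff} study unbounded tests that use $p$-value requirement $\delta_t$ at analysis $t$ and stop once $r_t$ of the first $t$ analyses are significant. For nondecreasing $r_t$, they bound the Type I error probability by $\sum_t \delta_t/r_t$. Their impossibility theorem states that this sum diverges if $\delta_t$ is constant and $r_t=\lceil ut\rceil$. That is a statement about an upper bound. It leaves open which plans really fail, either in the worst case or for the running averages that AB tests commonly use.

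For running averages, the closest results come from probability theory. Strassen \cite{strassen64} showed that, for $0<\gamma\le 1$, the fraction of $k\le t$ at which a standardized random walk exceeds $\sqrt{2\gamma k\ln\ln k}$ has upper limit $1-e^{-4(1/\gamma-1)}$. Uchiyama \cite{uchiyama82} found the upper limit for Brownian motion outside a general monotone boundary. These formulas tell whether a fraction $u$ is reached infinitely often, unless the upper limit equals $u$. That remaining case contains the most lenient workable plans. Our main result is a necessary and sufficient condition that covers it, and we know of no earlier one.

The spacing of the analyses also matters. By the almost sure central limit theorem \cite{brosamler88}, the frequency of significant results converges if it is computed with logarithmic weights. H\"ormann \cite{hormann07} determined, fairly completely and under regularity conditions, which other weights give convergence, and an iterated logarithm marks the transition there as it does here. Steady monitoring needs less than convergence, and we give a criterion for it that applies to every schedule.

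Section \ref{prelim_sec} sets out definitions and assumptions. Section \ref{worst_sec} finds the worst-case error under arbitrary dependence, with the sharp leading constant. Section \ref{avg_sec} proves the main result, Theorem \ref{main_thm}, which is the exact criterion for running averages. Section \ref{steady_sec} shows which schedules allow a constant requirement. Section \ref{disc_sec} discusses limitations and open questions.

\section{Preliminaries} \label{prelim_sec}
As in \cite{bax_shtoff}, interim analyses are called decision points. A \textit{plan} is a sequence $\delta_1,\delta_2,\ldots$ in $(0,1)$. Decision point $k$ is \textit{significant} if its $p$-value satisfies $p_k\le\delta_k$, and $N_t$ is the number of significant decision points among the first $t$. Fix $0<u<1$. Unless we say otherwise, the test rejects the null hypothesis at the first $t$ with $N_t\ge ut$, which is the same as $N_t \geq \lceil ut\rceil$. All probabilities are under the null hypothesis. Let
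\[
L=\ln\frac{1}{1-u}.
\]
This is the length, on a logarithmic time scale, of the last fraction $u$ of a test.

Call a plan \textit{controllable} if for every $\alpha>0$ there is a $c\in(0,1]$ such that the plan $c\delta_1,c\delta_2,\ldots$ has Type I error probability at most $\alpha$. Call it \textit{hopeless} if that probability is one for every $c \in (0,1]$. Plans within constant factors of each other have the same status. So our criteria for nonincreasing plans also cover plans with a sawtooth from rounding, such as those in \cite{bax_shtoff}.

\begin{lem} \label{scale_lem}
Suppose that, almost surely, every $p_t$ is positive and $N_t\ge ut$ for only finitely many $t$. Then the plan is controllable.
\end{lem}

\begin{proof}
Scaling by $c\le 1$ cannot increase any $N_t$. On a sample path with $N_t<ut$ for all $t>t^*$, the scaled plan therefore never rejects if $c<\min_{k\le t^*}p_k$. By dominated convergence, its Type I error probability tends to zero with $c$.
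\end{proof}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. A \textit{schedule} is a sequence of sample sizes $n_1<n_2<\cdots$, one for each decision point. We say that the test uses \textit{running averages} if $p_t=2\Phi(-|Z_t|)$ and, on a suitable probability space, there is a standard Brownian motion $B$ with
\begin{equation} \label{coupling}
Z_t=\frac{B(n_t)}{\sqrt{n_t}}+o\left(\frac{1}{\sqrt{\ln\ln n_t}}\right)\quad\text{almost surely.}
\end{equation}
Then significance means $|Z_t|\ge z_t$, where the \textit{required $Z$ score} $z_t$ solves $2\Phi(-z_t)=\delta_t$.

For example, let $X_i$ be the difference between the $i$th treatment and control observations. Suppose that the $X_i$ are i.i.d.\ with mean zero, positive variance, and $\E|X_i|^{2+\eta}<\infty$ for some $\eta>0$. Einmahl \cite[Theorem 2]{einmahl87} shows that sums of i.i.d.\ variables with mean zero, variance one, and $\E X^2\ln\ln(|X|+3)<\infty$ can be coupled to $B(n)$ with almost sure error $o(\sqrt{n/\ln\ln n})$. That gives (\ref{coupling}) for the $Z$ score with known variance. It also holds with the sample variance, whose error is almost surely polynomially small by the Marcinkiewicz--Zygmund strong law.

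We will work with $U_s=e^{-s/2}B(e^s)$. This is the stationary Ornstein--Uhlenbeck process: a reversible Gaussian Markov process with marginal density $\varphi$, covariance $e^{-|s-s'|/2}$, and generator $\G f=\frac12 f''-\frac x2 f'$. The letter $C$ denotes a positive finite constant that may change from line to line.

\section{From Divergent Bounds to Certain Errors} \label{worst_sec}
Begin with the setting of \cite{bax_shtoff}, in which we know only that $\prob{p_t\le x}\le x$ for all $t$ and $x \in [0,1]$. The \textit{worst-case error} of a plan is the supremum of its Type I error probability over all joint distributions with that property. As is usual for arbitrarily dependent $p$-values \cite{ruger78,vovk22}, we bound it from above with a weighted count and from below with an explicit coupling.

\begin{thm} \label{worst_thm}
Let $\delta_1\ge\delta_2\ge\cdots$ and $S=\sum_t\delta_t/t$. The worst-case error $W$ satisfies
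\[
\min\left\{1,\ \frac SL-\frac{\delta_1}{uL}\right\}\ \le\ W\ \le\ \frac SL+\delta_1 .
\]
If $S=\infty$, then some joint distribution of uniform $p$-values has Type I error probability one.
\end{thm}

\begin{proof}
For the upper bound, give decision point $k\ge2$ the weight $w_k=\frac1L\ln\frac{k}{k-1}$. The weights decrease. Suppose that the test rejects at $t$ and that decision point 1 is not significant. Then at least $r=\lceil ut\rceil$ of the points $2,\ldots,t$ are significant, and their total weight is at least
\[
\sum_{k=t-r+1}^{t}w_k=\frac1L\ln\frac{t}{t-r}\ge1 .
\]
By Markov's inequality, $W\le\delta_1+\sum_{k\ge2}\delta_kw_k$. Since $\delta_kw_k\le\delta_{k-1}/(L(k-1))$, the upper bound follows.

For the lower bound, set $t_0=0$, $t_1=1$, and $t_{j+1}=\lceil t_j/(1-u)\rceil$ for $j \geq 1$. Let block $j$ consist of the decision points in $(t_{j-1},t_j]$. It has at least $ut_j$ members. Let $\sigma_j=\sum_{1 \le i<j}\delta_{t_i}$, draw $\xi$ uniformly from $[0,1)$, and give every point of block $j$ the $p$-value $(\xi-\sigma_j)\bmod 1$. Each $p$-value is uniform. If $\xi$ lies in the arc $[\sigma_j,\sigma_{j+1})$ modulo one, then all of block $j$ is significant, so the test rejects. The arcs are laid end to end, so the Type I error probability is at least $\min\{1,\sum_j\delta_{t_j}\}$. Finally, $t_{j+1}-1\le t_j/(1-u)$ and $t_j\ge(1-u)^{1-j}$, so
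\[
S\le\sum_{j\ge1}\delta_{t_j}\sum_{t=t_j}^{t_{j+1}-1}\frac1t
\le\sum_{j\ge1}\delta_{t_j}\left(L+\frac1{t_j}\right)
\le L\sum_{j\ge1}\delta_{t_j}+\frac{\delta_1}{u}. \qedhere
\]
\end{proof}

The bound $\sum_t\delta_t/\lceil ut\rceil$ from \cite{bax_shtoff} is $S/u+O(\delta_1)$. For nearly flat plans, with $\delta_1$ small compared to $S$, Theorem \ref{worst_thm} allows every requirement to be loosened by a factor that tends to $L/u$, and no larger factor is possible. The factor is about $1.39$ for $u=0.5$ and $2.56$ for $u=0.9$.

The same coupling settles constant requirements for every repetition rule:

\begin{cor} \label{any_r_cor}
Let all $\delta_t=\delta$, and let the test reject at the first $t$ with $N_t\ge r_t$, for any positive integers $r_t$. If $t-r_t$ is unbounded above, then the worst-case error is one. If $t-r_t\le m$ for all $t$, for an integer $m \geq 0$, then it is at most $(m+1)\delta$.
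\end{cor}

\begin{proof}
In the first case, choose $t_j$ with $t_j-r_{t_j}\ge t_{j-1}$ and use the coupling above. There are infinitely many arcs of length $\delta$, so they cover the circle. In the second case, if none of the first $m+1$ points is significant, then $N_t\le\max\{0,t-m-1\}<r_t$ for all $t$.
\end{proof}

\section{Discounted Spending for Running Averages} \label{avg_sec}
In the worst case, one significant result brings a whole block of others with it. A running average does not behave that way, because a large $Z$ score tends to fall back. So we can expect a discount on the cost $\delta_t/t$ of each decision point. This section finds the discount.

Let $\Ai$ be the Airy function. It solves $\Ai''(x)=x\Ai(x)$ and decays faster than exponentially as $x \to \infty$. Its largest zero, $-a=-2.338\ldots$, is simple, and $\Ai$ is positive to the right of it. Define
\[
\lambda(z)=\frac{z^2}{8}+\kappa z^{2/3},\qquad \kappa=2^{-5/3}a\approx0.736 .
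\]
We will show that two probabilities both have order $\varphi(z)z^{-1}e^{-\lambda(z)\ell}$ in a window of fixed length: the probability that $|U|$ spends total time more than $\ell$ above $z$, and the probability that $U$ spends time $\ell$ there without interruption.

Several of the tools are classical. Breiman \cite{breiman67} used Ornstein--Uhlenbeck eigenvalues to study square-root boundaries, Airy functions are known to govern Brownian motion near curved boundaries \cite{groeneboom89}, and the moment formula for occupation times is due to Kac \cite{kac51}. An exponential moment bound alone would lose a factor of $z^2$, which is too much for an exact criterion. The second step of the next proof recovers that factor.

\begin{lem} \label{upper_lem}
There are absolute constants $z_0 \geq 1$ and $C$ such that, for all $z\ge z_0$ and $w,\ell>0$,
\[
\prob{\int_0^w\one\{|U_s|\ge z\}\,ds>\ell}\le\frac C\ell\,\frac{\varphi(z)}{z}\,e^{w/2-(\lambda(z)-1)\ell}.
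\]
\end{lem}

\begin{proof}
Let $A=\{x:|x|\ge z\}$, $T_s=\int_0^s\one_A(U_v)\,dv$, and $\theta=\lambda(z)-1$. Let $\zeta$ be an independent exponential time with rate $\frac12$, and let $T=T_\zeta$. Put $b=(z/2)^{1/3}$, so that $ab^2/2=\kappa z^{2/3}$. Take $z_0$ large enough that $3b/z\le1$ and $\theta\ge z^2/8$.

\textit{Step 1: $\E e^{\theta T}\le1+Cz\varphi(z)$.} For $y\ge-3/z$ and $x\ge z$, define
\[
F(y)=\Ai\big(-a+b(y+3/z)\big),\qquad \psi(x)=e^{(x^2-z^2)/4}\,\frac{F(x-z)}{F(0)} .
\]
Then $\psi>0$, $\psi(z)=1$, and $\frac12F''(y)=\left(-\kappa z^{2/3}+\frac{zy}4+\frac34\right)F(y)$. For any smooth $f$,
\begin{equation} \label{conj}
\G\big(e^{x^2/4}f\big)=e^{x^2/4}\left(\tfrac12f''-Vf\right),\qquad V(x)=\frac{x^2}8-\frac14 .
\end{equation}
Substituting $x=z+y$ gives $\G\psi=-(\theta+y^2/8)\psi\le-\theta\psi$. We need three more facts about $\psi$.

\begin{itemize}
\item $\psi\ge1$. The function $\varphi\psi'$ decreases, since $(\varphi\psi')'=2\varphi\,\G\psi<0$. If it were ever negative, then $\psi'$ would tend to $-\infty$, contradicting $\psi>0$. So $\psi$ is nondecreasing.
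\item $\psi'(z)\le5z/6$. Since $\Ai$ is concave on $[-a,0]$, $F$ is concave on $[-3/z,0]$. It vanishes at $-3/z$, so $F'(0)/F(0)\le z/3$. Also $\psi'(z)=z/2+F'(0)/F(0)$.
\item $\int_z^\infty\psi\varphi\,dx\le C\varphi(z)/z$. We have $\Ai(-a+v)\le Cv$ for $v\ge0$ and $\Ai(-a+v)\ge v/C$ for $0\le v\le1$. So $F(y)/F(0)\le C(1+zy)$ for $y \geq 0$, and the integral is at most $C\varphi(z)\int_0^\infty e^{-zy/2}(1+zy)\,dy$.
\end{itemize}

Now define
\[
H(x)=\begin{cases}1+5e^{(x^2-z^2)/2},&|x|<z,\\ 6\psi(|x|),&|x|\ge z.\end{cases}
\]
This function is continuous. Its derivative has nonpositive jumps at $\pm z$, because $6\psi'(z)\le5z$. For $|x|<z$, direct calculation gives $\G H=(H-1)/2$. For $|x|>z$, we have $\G H+\theta H\le0\le(H-1)/2$. So, away from $\pm z$,
\[
\G H+\theta\one_AH-\tfrac12H+\tfrac12\le0 .
\]
By the It\^o--Tanaka formula, the process
\[
Y_s=e^{\theta T_s-s/2}H(U_s)+\frac12\int_0^se^{\theta T_v-v/2}\,dv
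\]
has nonpositive drift and nonpositive local time terms. It is nonnegative, so localization and Fatou's lemma give $\E Y_s\le\E H(U_0)$. Drop the first term of $Y_s$ and let $s\to\infty$:
\[
\E e^{\theta T}\le\E H(U_0)\le1+10z\varphi(z)+C\varphi(z)/z\le1+Cz\varphi(z).
\]

\textit{Step 2: the tail of $T$ is a mixture of exponentials.} Let $P_s$ be the transition semigroup of $U$ on $L^2(\varphi)$, and let $Qf=\one_A\int_0^\infty e^{-s/2}P_s(\one_Af)\,ds$. By reversibility, $Q$ is self-adjoint with spectrum in $[0,2]$. Let $\nu$ be its spectral measure at the vector $\one_A$. Expanding $T^{n+1}$ as an integral over ordered times and applying the Markov property gives, for $n \geq 0$,
\[
\int_0^\infty\ell^n\prob{T>\ell}d\ell=\frac{\E T^{n+1}}{n+1}=2\,n!\,\langle\one_A,Q^n\one_A\rangle=2\,n!\int k^n\,\nu(dk).
\]
The right side is the $n$th moment of a mixture of exponential distributions, with the mean $k$ mixed according to $2\nu$. (Mean zero stands for a point mass at zero.) These moments are $O(2^nn!)$, so they determine the measure. Hence $\prob{T>\ell}d\ell$ is that mixture. It has no atom, so $\nu(\{0\})=0$. Comparing densities, and using right-continuity, there is a nonnegative measure $\mu$ with
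\[
\prob{T>\ell}=\int e^{-x\ell}\,\mu(dx)\qquad\text{for all }\ell>0 .
\]

\textit{Step 3: combine.} By Tonelli's theorem and Step 1,
\[
\int\!\!\int_0^\infty e^{-(x-\theta)\ell}\,d\ell\,\mu(dx)=\frac{\E e^{\theta T}-1}{\theta}\le\frac{C\varphi(z)}{z}.
\]
So $\mu$ is carried by $(\theta,\infty)$, and the left side equals $\int\mu(dx)/(x-\theta)$. Since $e^{-v}\le1/v$ for $v>0$,
\[
\prob{T>\ell}\le\frac{e^{-\theta\ell}}{\ell}\int\frac{\mu(dx)}{x-\theta}\le\frac C\ell\,\frac{\varphi(z)}z\,e^{-\theta\ell}.
\]
To finish, note that $\prob{T>\ell}\ge e^{-w/2}\prob{T_w>\ell}$.
\end{proof}

Uninterrupted runs give a matching lower bound. From here on, $z_0$ is large enough for both lemmas.

\begin{lem} \label{lower_lem}
There is an absolute constant $C$ such that, for all $z\ge z_0$ and $\ell>0$,
\[
\prob{U>z\text{ on some closed interval of length $\ell$ in }[0,2\ell]}\ge\frac\ell C\,\frac{\varphi(z)}z\,e^{-\lambda(z)\ell}.
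\]
\end{lem}

\begin{proof}
Let $q(\ell)=\prob{U>z\text{ on }[0,\ell]}$. By (\ref{conj}), multiplication by $\sqrt\varphi$ carries $-\G$, with killing at $z$, to the operator $f\mapsto-\frac12f''+Vf$ on $L^2(z,\infty)$ with $f(z)=0$. That operator has a complete orthonormal set of eigenfunctions $f_i$, with eigenvalues $0<\Lambda_1<\Lambda_2<\cdots$. They are parabolic cylinder functions, so they and their derivatives have Gaussian decay. Therefore
\[
q(\ell)=\sum_ic_i^2e^{-\Lambda_i\ell},\qquad c_i=\int_z^\infty f_i\sqrt\varphi\,dx .
\]
With $b=(z/2)^{1/3}$, the trial function $y\mapsto\Ai(-a+by)$, where $y=x-z$, solves $-\frac12f''+\frac{zy}4f=\kappa z^{2/3}f$. Its Rayleigh quotient is $\lambda(z)-\frac14+O(b^{-2})$, with the last term coming from $y^2/8$. So $\Lambda_1\le\lambda(z)$ for large $z$.

Next we bound $c_1$. Multiply $-\frac12f_1''+Vf_1=\Lambda_1f_1$ by $\sqrt\varphi$ and integrate by parts, using $\frac12(\sqrt\varphi)''=V\sqrt\varphi$. Then do the same with the multiplier $f_1'$. The results are
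\[
\Lambda_1c_1=\tfrac12f_1'(z)\sqrt{\varphi(z)},\qquad f_1'(z)^2=2\int_z^\infty V'f_1^2\,dx\ge\frac z2 .
\]
Hence $\Lambda_1c_1^2\ge z\varphi(z)/(8\Lambda_1)\ge\varphi(z)/(Cz)$.

Let $h=\ell/m$ for a positive integer $m$. For $i=1,\ldots,m$, consider the event that $U>z$ on $[ih,ih+\ell]$ but $U\le z$ somewhere in $[(i-1)h,ih)$. These events are disjoint, and each implies the event in the lemma. By stationarity, each has probability
\[
q(\ell)-q(\ell+h)\ge c_1^2e^{-\Lambda_1\ell}\left(1-e^{-\Lambda_1h}\right).
\]
Summing over $i$ and letting $m\to\infty$ gives the lower bound $\ell\Lambda_1c_1^2e^{-\Lambda_1\ell}$, which proves the lemma.
\end{proof}

We also need a standard form of the second Borel--Cantelli lemma:

\begin{lem} \label{bc_lem}
Let $d>0$, and let $I_1,I_2,\ldots$ be compact intervals, each starting at least $d$ after the previous one ends. Let event $E_j$ be determined by $U$ on $I_j$. If $\sum_j\prob{E_j}=\infty$, then almost surely infinitely many $E_j$ occur.
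\end{lem}

\begin{proof}
By the Hermite expansion, square-integrable functions of $U_s$ and of $U_{s'}$ have correlation at most $e^{-|s-s'|/2}$. For $i<j$, condition on $U$ at the right end of $I_i$ and the left end of $I_j$. The Markov property gives
\[
\operatorname{Cov}(\one_{E_i},\one_{E_j})\le e^{-(j-i)d/2}\sqrt{\prob{E_i}\prob{E_j}}\le e^{-(j-i)d/2}\,\frac{\prob{E_i}+\prob{E_j}}2 .
\]
So the variance of $\sum_{j\le n}\one_{E_j}$ is at most a constant times its mean. The mean tends to infinity, and Chebyshev's inequality shows that the full sum is almost surely infinite.
\end{proof}

Together, the lemmas give the main result:

\begin{thm} \label{main_thm}
Consider a test that uses running averages on an evenly spaced schedule $n_t=n_1t$, with a plan $\delta_1\ge\delta_2\ge\cdots$ and required $Z$ scores $z_t$. Let
\begin{equation} \label{series}
J=\sum_{t=1}^\infty\frac{\delta_t}{t}\,(1-u)^{z_t^2/8+\kappa z_t^{2/3}} .
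\end{equation}
\begin{enumerate}
\item If $J<\infty$, then almost surely $N_t\ge ut$ for only finitely many $t$, and the plan is controllable.
\item If $J=\infty$, then almost surely $N_t\ge ut$ for infinitely many $t$, and the plan is hopeless.
\end{enumerate}
\end{thm}

\begin{proof}
Constants may depend on $u$ and the plan, and all indices $i$ and $j$ are taken to be large. By Brownian scaling, we may take $n_t=t$ in (\ref{coupling}). Almost surely, $B(k) = O(\sqrt{k \ln k})$ and the oscillation of $B$ over $[k-1,k]$ is $O(\sqrt{\ln k})$. So (\ref{coupling}) implies that almost surely, for all large $i$,
\begin{equation} \label{transfer}
|Z_k-U_s|\le(\ln i)^{-1/2}\quad\text{whenever $k\ge e^i$ and }\ln(k-1)\le s\le\ln k .
\end{equation}

Let $g(z)=2\Phi(-z)e^{-L\lambda(z)}$, so that $J=\sum_tg(z_t)/t$. The function $g$ is positive, continuous and decreasing on $[0,\infty)$. For $z\ge1$, it is within constant factors of $\varphi(z)z^{-1}e^{-L\lambda(z)}$, it lies between $e^{-Cz^2}$ and $e^{-z^2/2}$, and $|(\ln g)'(z)|\le Cz$. So for each $K$ there is a $C$ with
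\begin{equation} \label{stable}
g(z)\le Cg(z')\quad\text{whenever }0\le z\le z'\le z+\frac K{1+z}.
\end{equation}
Let $y_j=z_{\lceil e^j\rceil}$. By monotonicity, $J$ converges if and only if $\sum_jg(y_j)$ does.

\textit{Part 1.} The terms $g(y_j)$ are nonincreasing and summable, so eventually $g(y_j)\le1/j$, and hence $y_j^2\ge(\ln j)/C$. Define
\[
x_j=\min\left\{y_j,\,2\sqrt{\ln j}\right\}-(\ln j)^{-1/2}.
\]
Then $\lambda(x_j)$ is within constant factors of $\ln j$. Also $\sum_jg(x_j)<\infty$, by (\ref{stable}) and because $g(2\sqrt{\ln j})\le j^{-2}$. Let $\epsilon_j=K/\ln j$, with the constant $K$ large enough that
\begin{equation} \label{eps}
1\le(\lambda(x_i)-1)\,\epsilon_j\le C\qquad\text{for }j/2\le i\le j .
\end{equation}
Define $\ell_j$ by $1-e^{-\ell_j}=u-3\epsilon_j$. Then $\ell_j=L-O(\epsilon_j)$.

For integers $1\le w\le j/2$, let $D_{j,w}$ be the event that $|U|\ge x_{j-w}$ for total time more than $\ell_j+w\epsilon_j$ during $[j-w,j+1]$. By (\ref{eps}),
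\[
(\lambda(x_{j-w})-1)(\ell_j+w\epsilon_j)\ge L\lambda(x_{j-w})+w-C .
\]
So Lemma \ref{upper_lem} gives $\prob{D_{j,w}}\le Cg(x_{j-w})e^{-w/2}$. This is summable over $j$ and $w$, so almost surely no $D_{j,w}$ occurs once $j$ is large.

Take a large $t$, and let $j=\lfloor\ln t\rfloor$. Let $\mathcal S$ be the union of the intervals $(\ln(k-1),\ln k]$ over significant $k\le t$, with $\ln0=-\infty$. Let $\tau(v)$ be the length of $\mathcal S\cap[\ln t-v,\ln t]$. Since $e^s$ integrates to one over each of those intervals,
\[
\frac{N_t}t=\int_{\mathcal S}e^{s-\ln t}\,ds=\int_0^\infty e^{-v}\tau(v)\,dv .
\]
Always $\tau(v)\le v$. For $0<v\le j/2-1$, put $w=\lceil v\rceil$. Then $[\ln t-v,\ln t]\subseteq[j-w,j+1]$. A point $s\in\mathcal S$ in this range belongs to a significant $k\ge e^{j-w}$, so $|Z_k|\ge y_{j-w}$, and (\ref{transfer}) gives $|U_s|\ge x_{j-w}$. Since $D_{j,w}$ does not occur, $\tau(v)\le\min\{v,\ell_j\}+(v+1)\epsilon_j$. Integrate:
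\[
\frac{N_t}t\le1-e^{-\ell_j}+2\epsilon_j+O\big(je^{-j/2}\big)=u-\epsilon_j+O\big(je^{-j/2}\big)<u .
\]
So $N_t\ge ut$ only finitely often, and Lemma \ref{scale_lem} shows that the plan is controllable.

\textit{Part 2.} Fix an integer $D\ge2L+3$. By monotonicity, $\sum_jg(y_{(j+1)D})=\infty$. The terms with $y_{(j+1)D}>2\sqrt{\ln j}$ are at most $j^{-2}$, so we can discard those $j$ and keep a divergent sum. For the remaining $j$, now let
\[
x_j=\max\left\{z_0,\,y_{(j+1)D}\right\}+(\ln j)^{-1/2},\qquad\ell_j=L+1/j .
\]
By (\ref{stable}), $\sum_jg(x_j)=\infty$. Let $E_j$ be the event that $U>x_j$ on some interval $[s,s+\ell_j]\subseteq[jD,jD+2\ell_j]$. Since $\lambda(x_j)/j$ is bounded, Lemma \ref{lower_lem} gives $\prob{E_j}\ge g(x_j)/C$. The windows $[jD,jD+2\ell_j]$ are at least one unit apart. By Lemma \ref{bc_lem}, almost surely infinitely many $E_j$ occur.

Suppose that $E_j$ occurs for a large $j$. By (\ref{transfer}), every integer $k$ in $[e^s,e^{s+\ell_j}]$ has $|Z_k|\ge y_{(j+1)D}\ge z_k$, so it is significant. Let $t=\lfloor e^{s+\ell_j}\rfloor$. Since $t\ge j$,
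\[
t-N_t\le e^s\le(t+1)(1-u)e^{-1/j}\le(1-u)t .
\]
So $N_t\ge ut$ infinitely often, and the Type I error probability is one.

It remains to consider the scaled plans. The normal hazard rate satisfies $\varphi(x)/\Phi(-x)\ge(1+x)/3$ for $x\ge0$. So replacing $\delta_t$ by $c\delta_t$ raises $z_t$ by at most $3\ln(1/c)/(1+z_t)$. By (\ref{stable}), the series still diverges, and the argument above applies to the scaled plan.
\end{proof}

A constant requirement makes (\ref{series}) a multiple of the harmonic series. So steady monitoring on an evenly spaced schedule fails with probability one even for i.i.d.\ normal data, however small $\delta$ is and however close $u$ is to one. The next result shows how near to steady we can come.

\begin{cor} \label{edge_cor}
Let $\gamma=4/(4+L)$. In the setting of Theorem \ref{main_thm}, suppose that for large $t$
\[
\delta_t=(\ln t)^{-\gamma}\exp\left(\beta(\ln\ln t)^{1/3}\right).
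\]
The plan is controllable if $\beta<\kappa L\gamma(2\gamma)^{1/3}$, and it is hopeless otherwise.
\end{cor}

\begin{proof}
Let $y=\ln\ln t$. From $\ln\delta_t=-z_t^2/2-\ln z_t+O(1)$, we get $z_t^2=2\gamma y-2\beta y^{1/3}-\ln y+O(1)$ and $z_t^{2/3}=(2\gamma y)^{1/3}+o(1)$. Since $1+L/4=1/\gamma$, term $t$ of (\ref{series}) is within constant factors of
\[
\frac{y^{L/8}}{t\ln t}\exp\left(\Big[\beta/\gamma-\kappa L(2\gamma)^{1/3}\Big]y^{1/3}\right).
\]
Since $dy=dt/(t\ln t)$, the series converges if and only if the bracket is negative.
\end{proof}

The exponent $\gamma$ is the one given by the formulas of Strassen and Uchiyama. Those formulas cannot separate the plans in Corollary \ref{edge_cor}, since they give $\limsup N_t/t=u$ for every $\beta$. For $u=0.5$, we have $\gamma\approx0.852$, and the dividing value of $\beta$ is about $0.52$. In particular, requirements proportional to $(\ln t)^{-\gamma}$ are controllable for running averages, even though their worst-case error is one by Theorem \ref{worst_thm}. By comparison, the $p$-series plans in \cite{bax_shtoff} tighten like a power of $t$.

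\section{Steady is Sometimes Possible} \label{steady_sec}
Theorem \ref{main_thm} rules out a constant requirement on an evenly spaced schedule. Can a different schedule rescue it?

The trouble with even spacing is that half of the decision points fall within the latest doubling of the sample size, so one stretch of bad luck can make all of them significant. To measure this, call each interval $[2^i,2^{i+1})$ an \textit{octave}. For $0<v<1$, let $m_t(v)$ be the least number of octaves that together contain at least $vt$ of $n_1,\ldots,n_t$. It is nondecreasing in $v$. Define the \textit{critical fraction} of the schedule:
\begin{equation} \label{ustar}
u^*=\inf\left\{v\in(0,1):\ \sum_{t=1}^\infty\frac{\rho^{\,m_t(v)}}t<\infty\text{ for some }\rho\in(0,1)\right\},
\end{equation}
with $u^*=1$ if there is no such $v$.

We use two facts about centered Gaussian processes with continuous paths on compact sets \cite[Chapter 2]{adler07}. By the Borell--TIS inequality, if all variances are at most $\sigma^2$, then the supremum exceeds its mean by $x$ with probability at most $e^{-x^2/(2\sigma^2)}$. By Slepian's inequality, if all covariances are nonnegative, then the probability of staying at or above a level on several intervals is at least the product of the separate probabilities.

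\begin{thm} \label{steady_thm}
Consider a test that uses running averages on any schedule. If $u>u^*$, then for every $\alpha>0$ some constant requirement $\delta>0$ has Type I error probability at most $\alpha$. If $u<u^*$, then every constant requirement has Type I error probability one.
\end{thm}

\begin{proof}
Choose $\eta>0$ with $3\eta<|u-u^*|$, and let $t_j=\lceil(1+\eta/2)^j\rceil$ for large $j$. The sum of $1/t$ over $[t_j,t_{j+1})$ tends to a positive constant. For $t,t'\in[t_j,t_{j+1}]$, any set of decision points makes up fractions of $\{1,\ldots,t\}$ and of $\{1,\ldots,t'\}$ that differ by at most $\eta$. So
\begin{equation} \label{grid}
\left|\frac{N_t}t-\frac{N_{t'}}{t'}\right|\le\eta\qquad\text{and}\qquad m_t(v-\eta)\le m_{t'}(v) \text{ for } \eta<v<1 .
\end{equation}
Let $z$ be the constant required $Z$ score. By (\ref{coupling}), almost surely $|Z_k-U_{\ln n_k}|\le1$ for all large $k$. Let $O_i=[i\ln2,(i+1)\ln2]$ be octave $i$ on the time scale of $U$.

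\textit{Suppose $u>u^*$.} Let $\bar m_j=m_{t_j}(u-2\eta)$. The series in (\ref{ustar}) converges for $v=u-3\eta$ and some $\rho$, so (\ref{grid}) gives $\sum_j\rho^{\bar m_j}<\infty$.

Fix $j$, and let $w_i$ be the fraction of the first $t_j$ sample sizes that lie in octave $i$. Call the $\bar m_j-1$ octaves of largest weight heavy, breaking ties arbitrarily, and call the rest light. By the definition of $\bar m_j$, the heavy octaves have total weight less than $u-2\eta$. Each light octave has weight at most $1/\bar m_j$. Let
\[
G_j=\sum_{i\text{ light}}w_i\max_{s\in O_i}|U_s| .
\]
By stationarity, $\E G_j\le C$. Also, $G_j$ is the supremum of the Gaussian variables $\sum_{i\text{ light}}\pm w_iU_{s_i}$ over all signs and all $s_i\in O_i$. Each of those has variance at most
\[
\sum_{i,i'\text{ light}}w_iw_{i'}2^{-(|i-i'|-1)/2}\le C\sum_{i\text{ light}}w_i^2\le\frac C{\bar m_j}.
\]
By the Borell--TIS inequality, there is a constant $K$ with $\prob{G_j>K}\le\rho^{\bar m_j}$ for all $j$. So almost surely $G_j\le K$ for all large $j$.

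Choose $z>1+K/\eta$. With finitely many exceptions, a significant decision point lies in an octave where $\max|U|\ge z-1$. The light octaves of that kind have total weight at most $G_j/(z-1)$. Therefore
\[
\limsup_j\frac{N_{t_j}}{t_j}\le u-2\eta+\frac K{z-1}<u-\eta .
\]
By (\ref{grid}), $N_t\ge ut$ only finitely often. Now apply Lemma \ref{scale_lem}.

\textit{Suppose $u<u^*$.} Let $z$ be arbitrary, and fix an integer $R\ge1/(1-u)$. First suppose that $n_{Rt}\le8n_t$ for infinitely many $t$. For each such $t$, consider the event that $U\ge z+1$ on $[\ln n_t,\ln(8n_t)]$. These events all have the same positive probability. By Lemma \ref{bc_lem}, applied along a sparse subsequence, almost surely infinitely many occur. For large $t$, each gives $N_{Rt}\ge(R-1)t\ge uRt$, so the test rejects.

Otherwise, $n_{Rt}>8n_t$ for all large $t$. Now let $\bar m_j=m_{t_j}(u+\eta)$. The series in (\ref{ustar}) diverges for $v=u+2\eta$ and every $\rho$, so (\ref{grid}) gives $\sum_j\rho^{\bar m_j}=\infty$ for every $\rho\in(0,1)$. Choose $\bar m_j$ octaves that contain at least $(u+\eta)t_j$ of the first $t_j$ sample sizes. Keep only those that contain some $n_k$ with $\eta t_j<k\le t_j$. The kept octaves contain at least $ut_j$ such sample sizes.

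Let $E_j$ be the event that $U\ge z+1$ on $O_i$ for every kept octave $i$. For large $j$, it implies $N_{t_j}\ge ut_j$. By Slepian's inequality, $\prob{E_j}\ge\rho^{\bar m_j}$, where $\rho=\prob{U\ge z+1\text{ on }O_0}>0$. The event $E_j$ is determined by $U$ on
\[
I_j=\left[\ln n_{\lceil\eta t_j\rceil}-\ln2,\ \ln n_{t_j}+\ln2\right].
\]
Choose an integer $D$ with $\eta t_{j+D}\ge Rt_j$ for all large $j$. Then $I_{j+D}$ starts at least $\ln2$ after $I_j$ ends. The sum of $\prob{E_j}$ diverges along some residue class modulo $D$, so Lemma \ref{bc_lem} shows that the test almost surely rejects.
\end{proof}

The critical fraction is easy to evaluate for common schedules:

\begin{cor} \label{growth_cor}
Consider a test that uses running averages.
\begin{enumerate}
\item If $\displaystyle\liminf_{t\to\infty}\frac{\ln n_t}{\ln t\,\ln\ln t}=0$, then constant requirements are hopeless for every $0<u<1$.
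\item If $\displaystyle\liminf_{t\to\infty}\frac{t\ln(n_{t+1}/n_t)}{\ln\ln t}>0$, then constant requirements are controllable for every $0<u<1$.
\end{enumerate}
\end{cor}

\begin{proof}
For the first part, fix $v$, $\rho$, and an integer $R\ge1/(1-v)$. Let $s_j=\log_2n_{R^j}$. For $R^j\le t<R^{j+1}$, the decision points in $(R^{j-1},t]$ number at least $vt$, so $m_t(v)\le s_{j+1}-s_{j-1}+2$. By convexity, for every $M$ the series in (\ref{ustar}) is at least
\[
\frac1C\sum_{j=1}^M\rho^{\,s_{j+1}-s_{j-1}}\ge\frac MC\,\rho^{\,2s_{M+1}/M}.
\]
By hypothesis, $s_{M+1}=o(M\ln M)$ along a subsequence, and there the right side is $M^{1-o(1)}$. So the series diverges, and $u^*=1$.

For the second part, $(\ln\ln k)/k$ is eventually decreasing, so each octave contains at most $Ct/\ln\ln t$ of the first $t$ sample sizes when $t$ is large. Hence $m_t(v)\ge(v/C)\ln\ln t$. For small $\rho$, the terms in (\ref{ustar}) are eventually at most $1/(t\ln^2t)$. So $u^*=0$. In both parts, apply Theorem \ref{steady_thm}.
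\end{proof}

Thus no schedule with $n_t=t^{o(\ln\ln t)}$ permits steady monitoring, and this includes all polynomial schedules. But for any $\epsilon>0$, a schedule with $n_t=\lceil t^{\epsilon\ln\ln t}\rceil$ for large $t$ does permit it. That schedule has $n_{t+1}/n_t\to1$, so the wait between analyses is a vanishing fraction of the test so far. The resulting test also detects every nonzero difference in means with probability one, since then $|Z_t|\to\infty$ and $N_t/t\to1$.

In one case, a classical inequality gives an explicit requirement. Suppose that the data are normal with known variance and that the sample size doubles between decision points. Then $Z_t=U_{\ln n_t}$ is a stationary sequence, and the maximal ergodic inequality \cite{krengel85} gives $\prob{\sup_tN_t/t\ge u}\le\delta/u$. So $\delta=\alpha u$ suffices, which is the requirement given for bounded tests in \cite{bax_sarkar_shtoff}. Gasparin, Wang, and Ramdas \cite{gasparin25} use an analogous maximal inequality for exchangeable $p$-values.

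\section{Discussion} \label{disc_sec}
We have replaced the divergence of an error bound by criteria for the error itself. Under arbitrary dependence, the series of Bax and Shtoff converges for exactly the right nonincreasing plans, but its leading constant improves from $1/u$ to $1/\ln\frac1{1-u}$. For running averages, each term earns a discount of $(1-u)^{\lambda(z_t)}$, and the discounted series decides between error that can be made as small as we like and error that is certain. This answers, at the level of rates, their question about what can be gained by combining repetition with the correlations that always-valid methods exploit. With a slightly superpolynomial schedule, the requirement need not tighten at all.

Theorems \ref{main_thm} and \ref{steady_thm} show that a suitable constant exists for each $\alpha$, but they do not give its value. Under (\ref{coupling}) alone, it must depend on the null distribution, because that assumption says nothing about the first few decision points. For practice, it would be useful to combine Lemma \ref{upper_lem} with a minimum test length and a finite-sample coupling to get explicit constants.

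Two boundary questions remain. Theorem \ref{steady_thm} does not cover $u=u^*$. Also, Theorem \ref{main_thm} holds the fraction $u$ fixed. Letting it shrink as the test runs should lead to a family of criteria that connects Theorem \ref{main_thm} to the classical integral test for a single significant result.

\end{document}
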